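\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\growth}{growth}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf A Square-Root Law for Structured Random Multipliers in Gaussian Elimination with No Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In numerical tests, random circulant multipliers stabilize Gaussian elimination with no pivoting. A single such multiplier is known to fail on some inputs. Pan, Qian and Yan asked whether multipliers on both sides, or products of circulant and skew-circulant matrices, succeed on all well conditioned inputs. We show that they do not, and we determine by how much they fail. With two Gaussian circulant multipliers of order $n$, the worst-case growth factor over well conditioned inputs is $\exp(n^{1/2+o(1)})$. With block circulant multipliers having $b\times b$ blocks, its logarithm is $\sqrt{n/b}$ up to a factor $O(\log n)$. No distribution on well conditioned multipliers of bounded displacement rank improves the exponent $1/2$. Growth can be superpolynomial even where the input has bounded condition number and polylogarithmic displacement rank. We also show that a one-sided Toeplitz-like multiplier loses an exponential factor, both in elimination and in low-rank approximation with oversampling.
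\end{abstract}

\paragraph{\bf Math. Subject Classification:} 15A12, 15B05, 60B20, 65F05

\paragraph{\bf Key Words:} Random multipliers, GENP, Circulant matrices, Displacement rank, Growth factor, Low-rank approximation

\section{Introduction}

Pan and Qian \cite{PQ12} proved that multiplication by a Gaussian matrix makes Gaussian elimination with no pivoting (GENP) numerically safe. Their tests showed the same effect for circulant and Householder multipliers, which are much cheaper, but they left this observation without proof. We determine the worst-case power of structured multipliers, up to logarithmic factors in the exponent.

\subsection{GENP with structured multipliers}

Let $B^{(k)}$ be the leading $k\times k$ block of an $n\times n$ matrix $B$, and let $B/B^{(k)}$ be its Schur complement. The numerical behavior of GENP and of block elimination is governed by the quantities
$$
\loss(B)=\|B\|\max_{1\le k\le n}\|(B^{(k)})^{-1}\|,\qquad
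\growth(B)=\max_{1\le k<n}\frac{\|B/B^{(k)}\|}{\|B\|}.
$$
Both are taken to be infinite if a leading block is singular. They agree up to powers of the condition number $\kappa(B)$; see (\ref{eqlg}). Given a well conditioned input $A$, one draws multipliers $F$ and $H$ independently of $A$ and hopes that $\loss(FAH)$ is polynomial in $n$.

Pan, Qian and Yan \cite{PQY15} showed that this fails for $F=I$ and a Gaussian circulant $H$; see also \cite{PZ17}. In \cite[Section 1.4]{PQY15} they singled out two remedies for which they knew neither a hard input nor a proof: circulant multipliers on both sides, and products of circulant and skew-circulant multipliers. These remedies are of special interest because they preserve Toeplitz-like structure. They are therefore compatible with the superfast block elimination of Morf, Bitmead and Anderson (MBA) \cite[Chapter 5]{P01}.

\subsection{Our results}

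Hereafter $C$ and $c$ denote positive absolute constants, which can change from line to line. Our first theorem holds for every input. Ordinary circulants correspond to $b=1$.

\begin{theorem}\label{thup}
Let $n=Nb$ with $N\ge2$. Let $F$ and $H$ be real $n\times n$ block circulant matrices with $b\times b$ blocks. Suppose that their $2nb$ defining entries are independent, with densities at most $1$ and second moments at most $1$. Let $A\in\mathbb R^{n\times n}$ be nonsingular, $0<\delta<1$, and $L=\log(n\kappa(A)/\delta)$. Then with probability at least $1-\delta$ we have $\kappa(F),\kappa(H)\le(n/\delta)^C$ and
$$
\loss(FAH)\le\exp\Big(CL+C\sqrt{(n/b)\,L\log n}\Big).
$$
\end{theorem}

The entries can be, for example, standard Gaussian or uniform on $[-1,1]$.

The matching lower bound holds for a much larger class of multipliers. Let $Z$ be the $n\times n$ cyclic shift. For a divisor $b$ of $n$ and an integer $d\ge b$, write
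$$
S=Z^b+Z^{-b},\qquad
\mathcal D_{b,d}=\{T\in\mathbb R^{n\times n}:\ \rank(ST-TS)\le d\}.
$$
Block circulants with $b\times b$ blocks lie in $\mathcal D_{b,b}$. The class $\mathcal D_{1,4}$ contains all Toeplitz, Hankel and Householder matrices, and in particular all circulant and skew-circulant ones. Sums and products of $j$ such matrices and their inverses lie in $\mathcal D_{1,4j}$.

\begin{theorem}\label{thlow}
There are absolute constants $c_0>0$ and $K_0>1$ with the following property. Suppose that $L\ge\log n$, $K_0\le K\le e^L$, $r\le n$, and
$$
p=\Big\lfloor c_0\sqrt{\frac{r}{d\,L\log n}}\Big\rfloor\ge4 .
$$
Then there is a random matrix $A\in\mathbb R^{n\times n}$ with $\kappa(A)\le K$ and $\rank(A-I)\le r$ such that the following holds. For every fixed pair $F,H\in\mathcal D_{b,d}$ with $\kappa(F),\kappa(H)\le e^L$, and for $k=\lfloor n/2\rfloor$,
$$
\sigma_k\big((FAH)^{(k)}\big)\le K^{-p/5}\,\|F\|\,\|H\|
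$$
with probability at least $1-1/n-3^{1-p}$.
\end{theorem}

\begin{corollary}\label{comain}
Fix $\beta\ge1$ and let $n\to\infty$. Below $c_\beta,C_\beta>0$ depend only on $\beta$.

(i) Let $(F,H)$ be a random pair with any distribution such that, with probability $1-o(1)$, both matrices lie in $\mathcal D_{b,d}$ and have condition numbers at most $n^\beta$. Let $r\le n$ and $r/(d\log^4n)\to\infty$. Then there is a fixed matrix $A$ with $\kappa(A)\le K_0$ and $\rank(A-I)\le r$ such that, with probability $1-o(1)$,
$$
\growth(FAH)\ge\exp\big(c_\beta\sqrt{r/d}\,/\log n\big).
$$

(ii) Let $F$ and $H$ be as in Theorem \ref{thup} and let $b=o(n/\log^4n)$. Then with probability $1-o(1)$,
$$
c\,\frac{\sqrt{n/b}}{\log n}\ \le\ \log\growth(FAH)\ \le\ C_\beta\sqrt{n/b}\,\log n .
$$
Here the lower bound holds for some $A$ with $\kappa(A)\le K_0$, and the upper bound holds for every $A$ with $\kappa(A)\le n^\beta$.
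\end{corollary}

Thus neither remedy of \cite{PQY15} gives polynomial growth on all well conditioned inputs. Within the classes $\mathcal D_{b,d}$, polynomial growth requires $d$ to be at least of order $n/\log^4n$.

The second multiplier does help, however. One circulant multiplier can lose a factor $e^{cn}$ (Section \ref{sone}), whereas two lose at most $\exp(C\sqrt n\log n)$. The exponent $1/2$ is optimal among all well conditioned multipliers of bounded displacement rank.

For $d=O(1)$ and $r=\lceil\log^5n\rceil$, part (i) gives superpolynomial growth on an input of displacement rank $O(\log^5n)$. The MBA algorithm runs in nearly linear time on such inputs, and the ill conditioned block of order $\lfloor n/2\rfloor$ is its top-level pivot block.

\subsection{Related work}

Polynomial growth is known for dense multipliers, both Gaussian \cite{PQ12}, \cite{PQY15} and Haar orthogonal \cite{DGR23}, \cite{U26}. Butterfly multipliers are studied in \cite{P95}, \cite{BDHT13}, \cite{PT23}. Our lower bound does not apply to multipliers of large displacement rank, such as full butterflies. For circulant multipliers, \cite{PZ17} proves that the leading blocks are nonsingular with probability $1$, and that GENP is numerically safe on the average input. We know of no earlier subexponential bound valid for all well conditioned inputs, and of no earlier hard input for two-sided multipliers.

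Several of our tools are variations on known ideas.
\begin{itemize}
\item Lemma \ref{lezero} is a form of Kane's strong anticoncentration \cite{K17}.
\item Lemma \ref{lescale} is a crude comparison of Doyle's structured singular value \cite{D82} with its diagonal scaling bound. It uses cycle means, as Rump \cite{R97} does.
\item Section \ref{stoep} uses standard identities for Toeplitz determinants and Christoffel functions \cite{S05}.
\item Lemma \ref{leclust} extends the eigenvalue clustering of the prolate matrix \cite{S78}. Its proof and that of Theorem \ref{thone} use rational approximation \cite{N64} in the way that is customary for displacement structure \cite{CGSXZ07}, \cite{BT17}.
\item Exponential weights are a familiar source of small singular values of Toeplitz matrices \cite{RT92}. Related subexponential estimates for matrices with independent entries appear in \cite{T23}.
\end{itemize}

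\subsection{Organization of the paper and selective reading}

Section \ref{sdef} collects definitions and basic facts. In Section \ref{srob} we show that the leading blocks of $FAH$ stay nonsingular under small complex perturbations of the multipliers. In Section \ref{sup} we deduce Theorem \ref{thup} from this property by a deterministic argument. In Section \ref{slow} we prove Theorem \ref{thlow}; that proof is independent of Sections \ref{srob} and \ref{sup}. Section \ref{sone} treats one-sided multipliers and low-rank approximation.

\section{Some definitions and basic results}\label{sdef}

\subsection{Singular values and Schur complements}

$\|M\|$ is the spectral norm of a matrix $M$, $\mathcal R(M)$ is its range, and $M^*$ is its conjugate transpose. $\sigma_j(M)$ is the $j$th largest singular value, and $v_j(M)=\sigma_1(M)\cdots\sigma_j(M)$. We write $[M,M']=MM'-M'M$. Where $k$ is fixed, $J$ denotes the first $k$ columns of $I_n$, so that $B^{(k)}=J^TBJ$. A matrix is {\em strongly nonsingular} if all its leading square blocks are nonsingular.

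\begin{fact}\cite[Section 3.3]{HJ91}.\label{fasv}
$\sigma_{i+j-1}(M+M')\le\sigma_i(M)+\sigma_j(M')$ and $v_j(MM')\le v_j(M)v_j(M')$.
\end{fact}

Partition a strongly nonsingular matrix $B$ and its inverse after row and column $k$. The trailing block of $B^{-1}$ is the inverse of $B/B^{(k)}$, and
\begin{equation}\label{eqschur}
(B^{(k)})^{-1}=(B^{-1})_{11}-(B^{-1})_{12}\,(B/B^{(k)})\,(B^{-1})_{21}.
\end{equation}
Together with the definition of the Schur complement, this gives
\begin{equation}\label{eqlg}
\growth(B)\le1+\loss(B),\qquad \loss(B)\le\kappa(B)+\kappa(B)^2\growth(B).
\end{equation}

\subsection{Block circulant matrices and displacement rank}

Let $n=Nb$, let $z_1,\dots,z_N$ be the $N$th roots of unity, and let $\Omega=N^{-1/2}(z_j^{\,i})$ be the unitary Fourier matrix, with rows $j=1,\dots,N$ and columns $i=0,\dots,N-1$.

A matrix $T$ is {\em block circulant} if it commutes with $Z^b$. Equivalently, $(\Omega\otimes I_b)T(\Omega\otimes I_b)^*$ is block diagonal with $b\times b$ blocks. Such a matrix is defined by the $nb$ entries of its first $b$ columns. The vector of these entries has norm at most $\sqrt b\,\|T\|$.

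The matrix $S$ is a symmetric circulant. Its eigenvalues are $2\cos(2\pi j/N)$. They have multiplicities at most $2b$, and distinct ones differ by at least $4\sin^2(\pi/N)\ge16/n^2$. The class $\mathcal D_{b,d}$ is closed under transposition, and $\rank[S,JJ^T]\le4b$.

\begin{fact}\label{facomm}
Let $f=f_1/f_2$ for polynomials $f_1,f_2$ of degrees at most $s$, and let $f_2(S)$ be nonsingular. Then $\rank[f(S),T]\le2s\rank[S,T]$.
\end{fact}
\begin{proof}
We have $[S^j,T]=\sum_{i<j}S^i[S,T]S^{j-1-i}$. So the range of $[f_1(S),T]$ lies in the sum of the spaces $S^i\mathcal R([S,T])$ for $i<s$, and likewise for $f_2$. Now use $[M^{-1},T]=-M^{-1}[M,T]M^{-1}$ and the product rule.
\end{proof}

\subsection{Gaussian matrices}

\begin{fact}\label{fagauss}
Let $G$ be an $m\times h$ standard Gaussian matrix, $m\ge h$, and let $G_1$ consist of its first $h$ rows. Then

(i) $\Pr\{\|G\|>3\sqrt m\}\le e^{-m/2}$ \cite{DS01},

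(ii) $\Pr\{\sigma_h(G_1)\le y\}\le2.35\sqrt h\,y$ \cite[Theorem 3.3]{SST06},

(iii) $\Pr\{|\det G_1|<(c\sqrt h)^h\}\le e^{-h}$.
\end{fact}
\begin{proof}[Proof of (iii)]
The variable $(\det G_1)^2$ is a product of independent chi-square variables with $1,\dots,h$ degrees of freedom. Hence $\mathbb E|\det G_1|^{-1/2}\le C^h(h!)^{-1/4}$. Apply Markov's inequality.
\end{proof}

\section{Robust nonsingularity of randomized matrix products}\label{srob}

\begin{definition}
For $0<\epsilon\le1$, a matrix $B$ is {\em $\epsilon$-robust} if the matrix $(I+\Delta_1)B(I+\Delta_2)$ is strongly nonsingular for all complex block circulants $\Delta_1,\Delta_2$ of norms at most $\epsilon$.
\end{definition}

We first show that a random real point is far from the complex zeros of a polynomial.

\begin{lemma}\label{lezero}
Let $f$ be a nonzero real polynomial of degree at most $D$ in $\nu$ variables. Let $g\in\mathbb R^\nu$ have independent coordinates with densities at most $1$. With probability at least $1-\delta$, we have $f(g+z)\ne0$ for all $z\in\mathbb C^\nu$ with $\|z\|\le\delta/(64\nu^{3/2}D^3)$.
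\end{lemma}
\begin{proof}
Let $x$ be a real random variable with density at most $1$, and let $u$ be a univariate polynomial of degree at most $D$. If $|u'(x)|>t|u(x)|$, then $x$ lies within $D/t$ of a root of $u$. This has probability at most $2D^2/t$.

Next let $u$ be a real vector of such polynomials, and let $\xi$ be an independent standard Gaussian vector. Given $x$, both inequalities $|\xi^Tu'(x)|\ge\|u'(x)\|/4$ and $|\xi^Tu(x)|\le2\|u(x)\|$ hold with probability at least $1/2$. The scalar bound for $\xi^Tu$, with $t/8$ in place of $t$, gives
$$
\Pr\{\|u'(x)\|>t\|u(x)\|\}\le32D^2/t .
$$

Let $\nabla^jf$ be the vector of all $\nu^j$ partial derivatives of order $j$. Apply the last bound to $\nabla^jf$ for $0\le j<D$, in each of the $\nu$ variables, with $t=32\nu D^3/\delta$. With probability at least $1-\delta$ we obtain $f(g)\neq0$ and $\|\nabla^jf(g)\|\le(t\sqrt\nu)^j|f(g)|$ for all $j$. Taylor's formula then gives
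$$
|f(g+z)-f(g)|\le|f(g)|\big(e^{t\sqrt\nu\|z\|}-1\big).
$$
The right side is less than $|f(g)|$ if $\|z\|\le1/(2t\sqrt\nu)$.
\end{proof}

\begin{theorem}\label{throb}
Under the assumptions of Theorem \ref{thup}, with probability at least $1-\delta$ we have $\kappa(F),\kappa(H)\le(n/\delta)^C$, and the matrix $FAH$ is $(\delta/n)^C$-robust.
\end{theorem}
\begin{proof}
Consider $f=\prod_{k=1}^n\det(FAH)^{(k)}$ as a polynomial in the defining entries of $F$ and $H$. Its degree and its number of variables are at most $2n^2$.

No factor of $f$ vanishes identically (cf. \cite{PZ17}). Indeed, take $F=I$ and $H=\Omega_n^*\diag(u)\Omega_n$, where $\Omega_n$ is the Fourier matrix of order $n$. The matrix $J^TA\Omega_n^*$ has rank $k$, and all maximal minors of $\Omega_nJ$ are nonzero Vandermonde determinants. By the Cauchy--Binet formula, $\det(AH)^{(k)}$ is a nonzero polynomial in $u$.

Apply Lemma \ref{lezero} with $\delta/2$ in place of $\delta$. With probability at least $1-\delta/2$, the product $FAH$ remains strongly nonsingular when we add to $F$ and $H$ any complex block circulants of norms at most $\epsilon_1=(\delta/n)^C$. The Fourier block diagonalization shows that $F$ can be made singular by adding a complex block circulant of norm $\sigma_n(F)$. Hence $\sigma_n(F)>\epsilon_1$, and likewise $\sigma_n(H)>\epsilon_1$.

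The squared Frobenius norms of $F$ and $H$ have expectations at most $n^2$. So $\|F\|,\|H\|\le2n/\sqrt\delta$ with probability at least $1-\delta/2$. Since $\Delta_1F$ and $H\Delta_2$ are block circulants, both claims follow.
\end{proof}

\section{Condition numbers of the leading blocks}\label{sup}

Here is the plan. Robustness gives circulant scalings after which a leading block has a small inverse. These scalings can have enormous condition numbers. We show that their compressions to the first $k$ coordinates nevertheless have moderate determinants. Finally, for a positive definite Toeplitz matrix with a normalized symbol, a bound $e^E$ on the determinant yields a bound of roughly $e^{\sqrt E}$ on the inverse. This last step is the source of the square root.

\subsection{Diagonal scaling}

\begin{lemma}\label{lescale}
Let $\Pi=(\Pi_{ij})_{i,j=1}^m$, $m\ge2$, have $b\times b$ blocks. Suppose that $I-\Delta\Pi$ is nonsingular for every complex block diagonal $\Delta$ with $\|\Delta\|\le\epsilon$. Then there is a matrix $\Lambda=\diag(\lambda_iI_b)_{i=1}^m$, with all $\lambda_i>0$, such that $\|\Lambda\Pi\Lambda^{-1}\|\le m^2/\epsilon$.
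\end{lemma}
\begin{proof}
Consider a cycle of distinct indices $i_1,\dots,i_s$, with subscripts taken modulo $s$. Suppose that the norms $\|\Pi_{i_li_{l+1}}\|$ have geometric mean $\gamma>0$. Choose $a_l>0$ such that $\|\Pi_{i_li_{l+1}}\|a_{l+1}=\gamma a_l$ for all $l$.

Define a block vector $x$ supported on the cycle. Its block $x_{i_{l+1}}$ is a unit top right singular vector of $\Pi_{i_li_{l+1}}$, multiplied by $a_{l+1}\omega_{l+1}$. Here the $\omega_l$ are independent and uniform on the unit circle. The component of $(\Pi x)_{i_l}$ along the corresponding left singular vector equals $\gamma a_l\omega_{l+1}$ plus a term independent of $\omega_{l+1}$. Its modulus is less than $\gamma a_l/m$ with probability at most $\arcsin(1/m)/\pi\le1/(2m)$.

So for some choice of the $\omega_l$ we have $\|(\Pi x)_i\|\ge\gamma\|x_i\|/m$ for every $i$ on the cycle. Put $\Delta_i=x_i(\Pi x)_i^*/\|(\Pi x)_i\|^2$ on the cycle and $\Delta_i=0$ elsewhere. Then $\Delta\Pi x=x$ and $\|\Delta\|\le m/\gamma$. Consequently $\gamma<m/\epsilon$.

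Thus the weights $w_{ij}=\epsilon\|\Pi_{ij}\|/m$ have product at most $1$ along every cycle. Let $1/\lambda_i$ be the largest product of the weights along a walk starting at $i$, the empty walk included. Then $\lambda_iw_{ij}/\lambda_j\le1$. So every block of $\Lambda\Pi\Lambda^{-1}$ has norm at most $m/\epsilon$.
\end{proof}

\subsection{Determinants and inverses of Toeplitz matrices}\label{stoep}

For $\tau\in\mathbb R^N$ and a polynomial $x$, write
$$
\|x\|_\tau^2=\frac1N\sum_{j=1}^Ne^{2\tau_j}|x(z_j)|^2 .
$$
If $\deg x<N$, then $\|x\|_0$ is the norm of the coefficient vector. Let $\Gamma_q(\tau)$ be the Gram matrix of $1,z,\dots,z^{q-1}$ in the norm $\|\cdot\|_\tau$. It is the leading $q\times q$ block of the circulant $\Omega^*\diag(e^{2\tau_j})\Omega$. Put
$$
\phi_q(\tau)=\tfrac12\log\det\Gamma_q(\tau),\qquad\phi_0=0 .
$$

By the Cauchy--Binet formula, $\det\Gamma_q(\tau)=\mathbb E\exp(2\sum_{j\in\mathcal I}\tau_j)$ for a random $q$-element set $\mathcal I$ that contains each index with probability $q/N$. Hence $\phi_q$ is convex, $\phi_q(0)=0$, and $\phi_q(\tau)\ge(q/N)\sum_j\tau_j$, with equality for $q=N$.

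Furthermore $\exp(\phi_{q+1}-\phi_q)$ is the least norm of a monic polynomial of degree $q$. It does not increase with $q$, because multiplication by $z$ preserves the norm. So $\phi_q(\tau)$ is concave in $q$. If $\sum_j\tau_j=0$ and $1\le q<N$, we obtain
\begin{equation}\label{eqconc}
0\le\frac{q-1}{q}\,\phi_q(\tau)\le\phi_{q-1}(\tau)\le\Big(1+\frac1{N-q}\Big)\phi_q(\tau).
\end{equation}

\begin{lemma}\label{letoep}
Let $N\ge2$, $1\le q\le(N+1)/2$, $\sum_j\tau_j=0$, and $E=\phi_q(\tau)$. Then
$$
\log\|\Gamma_q(\tau)^{-1/2}\|\le2+\frac E{N-q}+4\log(4N)+6\sqrt{E\log(4N)} .
$$
\end{lemma}
\begin{proof}
Fix a complex number $a$ with $|a|=1-1/N$. Define $\psi\in\mathbb R^N$ by $\psi_j=\log|z_j-a|=\log|1-\bar az_j|$. We first claim that
\begin{equation}\label{eqenergy}
\phi_{q-1}(s\psi)\le s^2\log(4N)\quad\text{for every integer }s\ge1 .
\end{equation}
If $s\ge q-1$, this follows from $\psi_j\le\log2$.

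Otherwise $q-1+s\le N$, and so $\Gamma_{q-1}(s\psi)=U^*U+V^*V$, where $\binom UV$ is the matrix of multiplication by $(1-\bar az)^s$ on the polynomials of degree less than $q-1$. Here $U$ is a unit lower triangular Toeplitz matrix with $\|U^{-1}\|\le(1-|a|)^{-s}=N^s$. The matrix $V$ has $s$ rows and norm at most $2^s$. Hence
$$
\det\Gamma_{q-1}(s\psi)=\det\big(I_s+VU^{-1}(VU^{-1})^*\big)\le(1+(2N)^{2s})^s\le(4N)^{2s^2},
$$
which proves (\ref{eqenergy}).

Let $\mathcal K(a)$ be the maximum of $|x(a)|^2$ over the polynomials with $\deg x<q$ and $\|x\|_{\tau/2}=1$. Compute $\det\Gamma_q(\tau/2)$ in the basis $1,\ z-a,\ z(z-a),\dots,z^{q-2}(z-a)$. The squared distance from the first basis element to the span of the others is $1/\mathcal K(a)$. Therefore
$$
\tfrac12\log\mathcal K(a)=\phi_{q-1}(\tau/2+\psi)-\phi_q(\tau/2).
$$
For any integer $s\ge1$, convexity and the bound $\phi_{q-1}(\tau/2)\ge0$ give
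\begin{align*}
\phi_{q-1}(\tau/2+\psi)&\le\phi_{q-1}(\tau/2)+\frac1s\,\phi_{q-1}(\tau/2+s\psi)\\
&\le\phi_{q-1}(\tau/2)+\frac{\phi_{q-1}(\tau)+\phi_{q-1}(2s\psi)}{2s}.
\end{align*}
Convexity also gives $\phi_q(\tau/2)\le E/2$. By (\ref{eqconc}) we have $\phi_{q-1}(\tau)\le2E$ and $\phi_{q-1}(\tau/2)-\phi_q(\tau/2)\le E/(2(N-q))$. Using (\ref{eqenergy}), we conclude that
$$
\log\mathcal K(a)\le\Xi:=\frac E{N-q}+\frac{2E}s+4s\log(4N).
$$

Now let $\deg x<q$. Parseval's identity on the circle $|a|=1-1/N$ gives $\|x\|_0\le e\max_a|x(a)|$. By the Cauchy--Schwarz inequality,
$$
\|x\|_0^2\le e^{2+\Xi}\|x\|_{\tau/2}^2\le e^{2+\Xi}\|x\|_0\|x\|_\tau .
$$
Hence $\|\Gamma_q(\tau)^{-1/2}\|\le e^{2+\Xi}$. Choose $s=1+\lfloor\sqrt{E/(2\log(4N))}\rfloor$.
\end{proof}

\subsection{The leading blocks of a robust matrix}

\begin{theorem}\label{thdet}
Let $N\ge2$, let $B$ be $\epsilon$-robust, and let $1\le k<n$. Write $L=\log(n\kappa(B)/\epsilon)$ and $q=\lceil\min\{k,n-k\}/b\rceil$. Then
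$$
\|B\|\,\|(B^{(k)})^{-1}\|\le\exp\big(CL+C\sqrt{qL\log n}\big).
$$
\end{theorem}
\begin{proof}
Normalize $\|B\|=1$ and write $\kappa=\kappa(B)$. In Steps 1--3 assume that $k\le n/2$.

{\em Step 1: scaling.} Put $M=B^{(k)}$, $G=JM^{-1}J^T$, and
$$
\Pi=\begin{pmatrix}-GB&-G\\ B-BGB&-BG\end{pmatrix}.
$$
Let $\Delta_1,\Delta_2$ be block circulants of norms at most $\epsilon$. We claim that the matrix $I-\diag(\Delta_2,\Delta_1)\Pi$ is nonsingular.

Suppose that $\binom uv$ lies in its kernel, and put $\binom xy=\Pi\binom uv$. Then $u=\Delta_2x$, $v=\Delta_1y$, $x=-G(Bu+v)\in\mathcal R(J)$, and $y=B(x+u)$. Since $J^TBG=J^T$, we have
$$
J^T(I+\Delta_1)B(I+\Delta_2)x=J^T(y+v)=J^T(I-BG)(Bu+v)=0 .
$$
Robustness forces $x=0$. Then $u=0$, $y=0$ and $v=0$, which proves the claim.

Apply Lemma \ref{lescale} in the Fourier basis, with $m=2N$, and write $R=4N^2/\epsilon$. We obtain matrices $\Lambda_1,\Lambda_2$, each of the form (positive definite circulant)$\,\otimes I_b$, with the following property. For $B'=\Lambda_2B\Lambda_1^{-1}$ and $G'=\Lambda_1G\Lambda_2^{-1}$,
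\begin{equation}\label{eqfour}
\|G'\|,\quad\|G'B'\|,\quad\|B'G'\|,\quad\|B'-B'G'B'\|\ \le\ R .
\end{equation}

{\em Step 2: determinants.} Write
$$
T_1=(J^T\Lambda_1^2J)^{1/2},\quad T_2=(J^T\Lambda_2^{-2}J)^{1/2},\quad X_1=\Lambda_1JT_1^{-1},\quad X_2=\Lambda_2^{-1}JT_2^{-1}.
$$
The matrices $X_1$ and $X_2$ have orthonormal columns. For $M'=X_2^*B'X_1$ we have $M=T_2M'T_1$ and $G'=X_1M'^{-1}X_2^*$. Hence $\|M'^{-1}\|\le R$ and
$$
B'G'B'=(B'G'X_2)\,M'\,(X_1^*G'B').
$$
By (\ref{eqfour}) and Fact \ref{fasv},
\begin{equation}\label{eqsvB}
\sigma_i(B')\le R+R^2\sigma_i(M')\le2R^2\sigma_i(M')\ \text{ for }i\le k,\qquad\sigma_i(B')\le R\ \text{ for }i>k .
\end{equation}

Let $g_1=(\det\Lambda_1)^{1/n}$, $g_2=(\det\Lambda_2)^{-1/n}$, and $\gamma=g_1g_2$. Define $E_i$ by $\det T_i=g_i^ke^{E_i}$.

Write $k=(q-1)b+t$ with $1\le t\le b$. Up to a permutation, $(T_i/g_i)^2$ is the direct sum of $t$ copies of $\Gamma_q(\tau^{(i)})$ and $b-t$ copies of its leading block $\Gamma_{q-1}(\tau^{(i)})$. Here $\tau^{(i)}\in\mathbb R^N$ has zero sum. By (\ref{eqconc}),
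\begin{equation}\label{eqEi}
E_i=t\,\phi_q(\tau^{(i)})+(b-t)\,\phi_{q-1}(\tau^{(i)})\ge\frac kq\,\phi_q(\tau^{(i)})\ge0 .
\end{equation}

We have $|\det M|\le1$ and $|\det B'|\ge(\kappa\gamma)^{-n}$. Therefore (\ref{eqsvB}) gives
$$
(\kappa\gamma)^{-k}\le|\det B'|^{k/n}\le v_k(B')\le(2R^2)^k|\det M'|\le(2R^2)^k\gamma^{-k}e^{-E_1-E_2}.
$$
Put $L'=\log(2R^2\kappa)\le CL$. Then $E_1+E_2\le kL'$, and (\ref{eqEi}) yields
\begin{equation}\label{eqphi}
\phi_q(\tau^{(i)})\le qL',\qquad i=1,2 .
\end{equation}
Similarly $(\kappa\gamma)^{-n}\le R^{n-k}v_k(B')\le(2R^2)^n\gamma^{-k}$. Since $n-k\ge n/2$, we obtain $\gamma^{-1}\le e^{2L'}$.

{\em Step 3: the inverse.} We now have
$$
\|M^{-1}\|\le R\,\|T_1^{-1}\|\,\|T_2^{-1}\|\le R\,e^{2L'}\prod_{i=1}^2\|\Gamma_q(\tau^{(i)})^{-1/2}\| .
$$
Here $q\le(N+1)/2$, and so $q/(N-q)\le3$. Lemma \ref{letoep} and (\ref{eqphi}) prove the theorem for $k\le n/2$.

{\em Step 4: the case $k>n/2$.} Let $\widetilde B$ be $B^{-1}$ with its rows and columns in reverse order. Both reversal and inversion preserve block circulant structure. Moreover $\|(I+\Delta)^{-1}-I\|\le\epsilon$ if $\|\Delta\|\le\epsilon/2$. The trailing blocks of the inverse of a strongly nonsingular matrix are nonsingular, and so $\widetilde B$ is $(\epsilon/2)$-robust.

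Apply the case already proved to $\widetilde B^{(n-k)}$. This bounds $\|B^{-1}\|\,\|B/B^{(k)}\|$, and (\ref{eqschur}) completes the proof.
\end{proof}

Theorem \ref{thup} follows from Theorems \ref{throb} and \ref{thdet}, because $q\le n/b$ and $\kappa(FAH)\le(n/\delta)^{C}\kappa(A)$.

\section{Hard inputs for all Toeplitz-like multipliers}\label{slow}

Throughout this section $k=\lfloor n/2\rfloor$ and $L\ge\log n$.

Our input moves half of each frequency band one band forward with amplification. It moves the other half one band backward with attenuation. The two halves form a closed loop, which keeps the input well conditioned. The leading block sees only about half of the dimensions of each band. We show that it has many large singular values, although the product of all relevant singular values is moderate. Some singular value must then be tiny.

\subsection{Frequency localization}

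We call a projector onto the eigenspaces of $S$ whose eigenvalues lie in an interval a {\em band projector}.

\begin{lemma}\label{leclust}
Let $T\in\mathcal D_{b,d}$ and $\kappa(T)\le e^L$. Let the columns of $X$ be an orthonormal basis of $\mathcal R(TJ)$. Let $\chi$ be a band projector of rank $m$, let $0<\epsilon\le1/2$, and write $\omega=Cd\,(L+\log(1/\epsilon))\log n$. Then
$$
\sigma_j(\chi X)\ge\sqrt{1-\epsilon^2}\ \text{ for }j\le m/2-\omega,\qquad
\sigma_j(\chi X)\le\epsilon\ \text{ for }j>m/2+\omega .
$$
\end{lemma}
\begin{proof}
We prove the first bound both for band projectors and for their complements. The second bound follows from the first one for $I-\chi$, because $X^T\chi X+X^T(I-\chi)X=I_k$.

Put $\eta=\epsilon e^{-L}/10$ and $P=JJ^T$. For a positive integer $u$ define
$$
f(x)=\Big(1+\prod_{j=0}^{\lceil2\log_2n\rceil}\Big(\frac{x-2^{-j}}{x+2^{-j}}\Big)^{2u}\Big)^{-1}.
$$
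This rational function has no real poles and satisfies $f(-x)=1-f(x)$. It is within $9^{-u}$ of $1$ on $[n^{-2},1]$, because there all the fractions have modulus at most $1$ and one of them has modulus at most $1/3$.

If $a$ is the midpoint of a gap in the spectrum of $S$, then $f((S-aI)/4)$ is within $9^{-u}$ of the projector onto the eigenvalues above $a$. Take $u=O(\log(1/\eta))$ and combine at most two such matrices with $I$. By Fact \ref{facomm}, we obtain a matrix $\Psi$ with
$$
\|\Psi-\chi\|\le\eta,\qquad\rank[\Psi,P],\ \rank[\Psi,T]\ \le\ s=O(d\log(1/\eta)\log n).
$$

Let $P_\chi$ be the compression of $P$ to $\mathcal R(\chi)$. For $v\in\mathcal R(\chi)$ we have
$$
v^T(P_\chi-P_\chi^2)v=\|(I-\chi)Pv\|^2=\|[\chi,P]v\|^2 .
$$
This is at most $4\eta^2\|v\|^2$ on the kernel of $[\Psi,P]$. So all but $s$ eigenvalues of $P_\chi$ lie within $8\eta^2$ of $0$ or $1$.

Since $\chi$ is a circulant, its diagonal entries equal $m/n$. So $P_\chi$ has trace $mk/n\ge(m-1)/2$. Hence at least $m/2-s-1$ of its eigenvalues are at least $1-8\eta^2$. On the span of the corresponding eigenvectors, $\|v-Pv\|\le3\eta\|v\|$.

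Intersect this span with the kernel of $[\Psi,T]$. The intersection has dimension at least $m/2-2s-1$. For a unit vector $v$ in it, put $y=\chi Tv$. Then $\|y-Tv\|\le2\eta\|T\|$, and so
$$
\|y\|\ge e^{-L}\|T\|/2,\qquad\|y-TPv\|\le5\eta\|T\|\le\epsilon\|y\| .
$$
Note that $TPv\in\mathcal R(X)$. We have found a subspace of $\mathcal R(\chi)$, of dimension at least $m/2-2s-1$, on which $\|X^Ty\|\ge\sqrt{1-\epsilon^2}\,\|y\|$.
\end{proof}

\subsection{The input matrix}\label{sinput}

Keep the notation of Theorem \ref{thlow} and write
$$
\lambda=\sqrt{K/2},\qquad w=\lceil C_1dL\log n\rceil,\qquad\mu=\lfloor r/(2p)\rfloor,\qquad h=\mu-w .
$$
Here $C_1$ is a large absolute constant, fixed below. We then choose $c_0$ so small that
\begin{equation}\label{eqpar}
\mu\ge100\,pw .
\end{equation}
Decreasing $c_0$ further, we may assume that $n$ is large, because $p\ge4$.

List the eigenspaces of $S$ by increasing eigenvalue. Group them into consecutive orthogonal bands $V_1,\dots,V_p$, where $V_1\oplus\dots\oplus V_i$ is the largest initial sum of dimension at most $2i\mu$. Any $i$ consecutive bands have total dimension within $2b$ of $2i\mu$. In particular $2h\le\dim V_i\le3h$. Let $\chi_i$ be the projector onto $V_i$, and let $\chi=\sum_i\chi_i$.

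Let $E_i$ be a uniformly random $n\times h$ matrix with orthonormal columns in $V_i$. Let $O_i$ be another $n\times h$ matrix with orthonormal columns in $V_i$, chosen orthogonal to $E_i$ by any measurable rule. Let $\zeta_1,\dots,\zeta_{p-1}$ be uniform on $[1,2]$. All the $E_i$ and $\zeta_i$ are independent. Define $A$ by
\begin{equation}\label{eqA}
\begin{gathered}
AE_i=\zeta_i\lambda E_{i+1},\qquad AO_{i+1}=\lambda^{-1}O_i\qquad(1\le i<p),\\
AE_p=O_p,\qquad AO_1=E_1,
\end{gathered}
\end{equation}
and let $A$ be the identity on the orthogonal complement of all these columns.

The singular values of $A$ lie in $[1/\lambda,2\lambda]$, and $\|A\|\ge1$. So $\kappa(A)\le K$. Also $\rank(A-I)\le2ph\le r$, and $A$ commutes with $\chi$. For $\Lambda=I-\chi+\sum_i\lambda^i\chi_i$, equations (\ref{eqA}) give
\begin{equation}\label{eqsim}
\|\Lambda^{-1}A\Lambda\|\le2 .
\end{equation}

Now fix $F$ and $H$ as in Theorem \ref{thlow}. Let $X$ and $Y$ be orthonormal matrix bases of $\mathcal R(HJ)$ and $\mathcal R(F^TJ)$, respectively. Apply Lemma \ref{leclust} with $\epsilon=n^{-10}$ and with $\epsilon=\lambda^{-p}$, and recall that $\log\lambda\le L$ and $b\le d$. For a large enough $C_1$, the matrix $X$ has the following three properties, and so does $Y$.
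\begin{itemize}
\item[(a)] For every $i$ there is an $n\times h$ matrix $X_i$ with orthonormal columns in $V_i$ such that $\|X_i-XX^TX_i\|\le n^{-10}$.
\item[(b)] If $\chi'$ is the sum of $i$ consecutive projectors $\chi_l$, then $\sigma_j(\chi'X)\le\lambda^{-p}$ for $j>i\mu+pw$.
\item[(c)] $\|(I-\chi)Xx\|\le\lambda^{-p}\|x\|$ on a subspace of $\mathbb R^k$ of dimension $ph$.
\end{itemize}
The matrices $X_i$, and their counterparts $Y_i$ for $Y$, do not depend on the random choices. We next study the $k\times k$ matrix
$$
W=Y^TA\chi X .
$$

\subsection{Two estimates for products of singular values}

\begin{lemma}\label{levolup}
$v_{ph}(W)\le8^{ph}\lambda^{3p^2w}$.
\end{lemma}
\begin{proof}
We have $W=(\chi\Lambda Y)^T(\Lambda^{-1}A\Lambda)(\chi\Lambda^{-1}X)$. By Fact \ref{fasv} and (\ref{eqsim}),
$$
v_{ph}(W)\le2^{ph}\prod_{j=1}^{ph}\theta_j,\qquad\theta_j=\sigma_j(\chi\Lambda Y)\,\sigma_j(\chi\Lambda^{-1}X).
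$$
Clearly $\theta_j\le\lambda^{p-1}$ for all $j$.

Let $0\le i<p$ and $j>i\mu+pw$. Split $\chi\Lambda$ into its last $i$ bands and the rest. Property (b) for $Y$ gives $\sigma_j(\chi\Lambda Y)\le1+\lambda^{p-i}\le2\lambda^{p-i}$. Split $\chi\Lambda^{-1}$ into its first $i$ bands and the rest. Property (b) for $X$ gives $\sigma_j(\chi\Lambda^{-1}X)\le\lambda^{-p}+\lambda^{-i-1}\le2\lambda^{-i-1}$. Hence
$$
\theta_j\le4\lambda^{p-2i-1}\qquad\text{for }i\mu<j-pw\le(i+1)\mu .
$$

Over the range $pw<j\le pw+p\mu$ these exponents of $\lambda$ sum to zero. To pass to the range $1\le j\le ph=p\mu-pw$, we add the first $pw$ terms and remove the last $2pw$ terms. Each exponent has modulus less than $p$, so the new sum is at most $3p^2w$.
\end{proof}

\begin{lemma}\label{levollow}
With probability at least $1-1/n-3^{1-p}$ we have
$$v_{(p-1)h}(W)\ge(c\lambda)^{(p-1)h}.$$
\end{lemma}
\begin{proof}
In a basis of $V_i$ that begins with the columns of $X_i$, the matrix $E_i$ is distributed as $G(G^TG)^{-1/2}$ for a $(\dim V_i)\times h$ Gaussian matrix $G$. So $X_i^TE_i$ is distributed as $G_1(G^TG)^{-1/2}$, in the notation of Fact \ref{fagauss}. The same is true of $Y_i^TE_i$. Apply that fact with $y=n^{-3}$, and note that $h\ge99pw\ge99\log^2n$. With probability at least $1-1/n$, each of these $2p$ square matrices has smallest singular value at least $n^{-4}$ and determinant at least $c^h$ in modulus. Condition on a choice of the $E_i$ and $O_i$ for which this holds.

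Write $k'=(p-1)h$ and
\begin{gather*}
\widehat X=(X_1\,|\,\dots\,|\,X_{p-1}),\qquad\widehat Y=(Y_2\,|\,\dots\,|\,Y_p),\\
\widetilde X=XX^T\widehat X,\qquad\widetilde Y=YY^T\widehat Y,\qquad U=\sum_{i<p}E_{i+1}E_i^T .
\end{gather*}
The matrix $\widehat Y^TU\widehat X$ is block diagonal, with the blocks $(Y_{i+1}^TE_{i+1})(E_i^TX_i)$. Its smallest singular value is at least $n^{-8}$, and its determinant is at least $c^{k'}$ in modulus. By property (a), it differs from $\widetilde Y^TU\widetilde X$ by at most $2\sqrt p\,n^{-10}\le n^{-8}/2$ in norm. Therefore
\begin{equation}\label{eqlead}
|\det(\widetilde Y^TU\widetilde X)|\ge(c/2)^{k'} .
\end{equation}

Now consider the polynomial
$$
f(\zeta_1,\dots,\zeta_{p-1})=\det(\widetilde Y^TA\chi\widetilde X)=\det\big((Y^T\widehat Y)^T\,W\,(X^T\widehat X)\big).
$$
The outer factors have norms at most $1$, so $|f|\le v_{k'}(W)$. By (\ref{eqA}), the matrix $A\chi$ equals $\lambda\sum_{i<p}\zeta_iE_{i+1}E_i^T$ plus a matrix independent of the $\zeta_i$. So $f$ has degree at most $h$ in each variable. Setting all the variables equal, we see that the coefficient of $\prod_i\zeta_i^h$ is
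$$
f_0=\lambda^{k'}\det(\widetilde Y^TU\widetilde X).
$$

Let $f_i(\zeta_1,\dots,\zeta_i)$ be the coefficient of $\zeta_{i+1}^h\cdots\zeta_{p-1}^h$ in $f$, so that $f_{p-1}=f$. For almost every choice of $\zeta_1,\dots,\zeta_{i-1}$, the ratio $f_i/f_{i-1}$ is a monic polynomial of degree $h$ in $\zeta_i$. For every complex $a$ we have $\mathbb E|\zeta_i-a|^{-1/2}\le2\sqrt2<3$. H\"older's inequality gives
$$
\mathbb E\big(|f_i/f_{i-1}|^{-1/(2h)}\ \big|\ \zeta_1,\dots,\zeta_{i-1}\big)\le3 .
$$
Hence $\mathbb E|f/f_0|^{-1/(2h)}\le3^{p-1}$. By Markov's inequality, $|f|\ge81^{-k'}|f_0|$ with probability at least $1-3^{1-p}$. Combine this with (\ref{eqlead}).
\end{proof}

\subsection{Proofs of Theorem \ref{thlow} and Corollary \ref{comain}}

\begin{proof}[Proof of Theorem \ref{thlow}]
On the event of Lemma \ref{levollow}, the two lemmas give
$$
\sigma_{ph}(W)^h\le\frac{v_{ph}(W)}{v_{(p-1)h}(W)}\le C^{ph}\lambda^{3p^2w-(p-1)h}.
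$$
By (\ref{eqpar}), $3p^2w\le ph/33$. Also $p-1\ge3p/4$. So for a large enough $K_0$,
$$
\sigma_{ph}(W)\le C^p\lambda^{-2p/3}\le\lambda^{-p/2}.
$$
Thus $\|Wx\|\le\lambda^{-p/2}\|x\|$ on a subspace of $\mathbb R^k$ of dimension $k-ph+1$. This subspace shares a unit vector $x$ with the subspace in property (c). Since $A(I-\chi)=I-\chi$, we have
$$
\|Y^TAXx\|\le\|Wx\|+\|(I-\chi)Xx\|\le2\lambda^{-p/2}\le K^{-p/5},
$$
again for a large enough $K_0$. Finally,
$$
(FAH)^{(k)}=(J^TFY)(Y^TAX)(X^THJ).
$$
All three factors are square, and the outer ones have norms at most $\|F\|$ and $\|H\|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{comain}]
In the setting of Theorem \ref{thlow} we have $\|FAH\|\ge e^{-2L}\|F\|\,\|H\|$ and $\kappa(FAH)\le e^{3L}$. So its conclusion and (\ref{eqlg}) imply that
$$
\growth(FAH)\ge e^{-8L}K^{p/5}-1 .
$$
Take $K=K_0$ and $L=\beta\log n$. The assumption on $r$ means that $p/L\to\infty$. Draw $A$ independently of $(F,H)$. Then the bound of part (i) holds with joint probability $1-o(1)$. By Fubini's theorem, it holds with at least the same probability for some fixed $A$.

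For part (ii), apply Theorem \ref{thup} with $\delta=1/n$. Together with (\ref{eqlg}), it gives the upper bound. It also verifies the assumption of part (i) for $d=b$ and an absolute constant in place of $\beta$. Taking $r=n$ gives the lower bound.
\end{proof}

\section{One-sided multipliers and low-rank approximation}\label{sone}

With one multiplier, a single input defeats the whole class $\mathcal D_{1,d}$. Let $\rho=2s+1$. Let $V$ be an $n\times\rho$ orthonormal matrix basis for the real trigonometric polynomials of degree at most $s$, sampled at $n$ equally spaced points.

\begin{theorem}\label{thone}
Let $s\ge4$ and $\rho\le l\le n/8$. Let $H_l$ consist of the first $l$ columns of a matrix $H\in\mathcal D_{1,d}$. Then
$$
\sigma_\rho(V^TH_l)\le\epsilon\|H_l\|,\qquad\epsilon=2^{-\lfloor s/(d+2)\rfloor}.
$$
\end{theorem}
\begin{proof}
Let $D_m=2I_m-Z_m-Z_m^T$, where $Z_m$ is the cyclic shift of order $m$. Then $\rank(D_nH_l-H_lD_l)\le d+2$.

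The space $\mathcal R(V)$ is invariant under $D_n$, and $D=V^TD_nV$ has its spectrum in $[0,x_0]$ for $x_0=(2\pi s/n)^2$. The eigenvalues of $D_l$ are $4\sin^2(\pi j/l)\ge16j^2/l^2$ for $-l/2<j\le l/2$. Since $l\le n/8$, at most $0.69s+1\le s$ of them are less than $3x_0$.

Put $T=V^TH_l$, $\Phi_1=2x_0(D+x_0I)^{-1}$ and $\Phi_2=2x_0(D_l+x_0I)^{-1}$. Then $\Phi_1T-T\Phi_2$ has rank at most $d+2$. By telescoping, $\Phi_1^uT-T\Phi_2^u$ has rank at most $s$ for $u=\lfloor s/(d+2)\rfloor$. Moreover $\|\Phi_1^{-1}\|\le1$, and $\Phi_2^u$ is within $2^{-u}$ of a matrix of rank at most $s$. So $T$ is within $2^{-u}\|H_l\|$ of a matrix of rank at most $2s=\rho-1$.
\end{proof}

\begin{corollary}\label{coone}
(i) For $n\ge80$ there is an orthogonal matrix $A$ such that, for every $d$ and every $H\in\mathcal D_{1,d}$,
$$\loss(AH)\ge2^{\lfloor(\lfloor n/16\rfloor-1)/(d+2)\rfloor}.$$

(ii) Keep the notation of Theorem \ref{thone}, and let $\kappa_0\ge1$ satisfy $t=2\epsilon\kappa_0<1$. The circulant matrix $A=VV^T+t(I-VV^T)$ has $\|A\|=1$ and $\sigma_{\rho+1}(A)=t$. For every $H_l$ of full rank with $\kappa(H_l)\le\kappa_0$, the orthogonal projector $Q$ onto $\mathcal R(AH_l)$ satisfies $\|A-QA\|\ge\sqrt3/2$.
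\end{corollary}
\begin{proof}
For part (i), take $s=\lfloor n/16\rfloor-1$ and $l=\rho$, and let $V^T$ form the first $\rho$ rows of $A$.

For part (ii), choose a unit vector $v\in\mathcal R(V)$ with $\|H_l^Tv\|\le\epsilon\|H_l\|$. For $y=AH_lx$ we have $|v^Ty|\le\epsilon\|H_l\|\,\|x\|$ and $\|y\|\ge t\,\sigma_l(H_l)\|x\|$. Hence $\|Qv\|\le1/2$. Since $Av=v$, the claim follows.
\end{proof}

Part (ii) shows that well conditioned Toeplitz multipliers, tested for low-rank approximation in \cite{PQ12}, have no analogue of the worst-case guarantee for Gaussian ones. The error can exceed the optimal error by a factor exponential in $\rho$, even with $n/8$ samples.

\section{Conclusions}

For two-sided block circulant multipliers, the logarithm of the worst-case growth factor is $\sqrt{n/b}$ up to a factor $O(\log n)$. The lower bound needs only that the multipliers be well conditioned and have small displacement rank. So no choice of distribution, and no short product of Toeplitz-like factors, makes GENP numerically safe on all well conditioned inputs.

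These results are asymptotic, and we have not optimized the constants. They do not contradict the good behavior observed in the tests of \cite{PQ12} and \cite{PQY15}, whose inputs were not designed against the multipliers.

Three questions remain open. The first is to close the logarithmic gap in Corollary \ref{comain}(ii). The second is to extend Theorem \ref{thup} to circulants filled with random signs; our lower bound covers their well conditioned realizations, but Lemma \ref{lezero} requires a density. The third is whether circulant multipliers give polynomial growth on inputs of bounded displacement rank, and in particular on Toeplitz inputs. Corollary \ref{comain}(i) rules this out only for displacement ranks growing faster than $\log^4n$.

\begin{thebibliography}{CGSXZ07}

\bibitem[BDHT13]{BDHT13} M. Baboulin, J. Dongarra, J. Herrmann, S. Tomov, Accelerating Linear System Solutions Using Randomization Techniques, {\em ACM Trans. Math. Software}, {\bf 39}, 2, 2013.

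\bibitem[BT17]{BT17} B. Beckermann, A. Townsend, On the Singular Values of Matrices with Displacement Structure, {\em SIAM J. Matrix Anal. Appl.}, {\bf 38}, 1227--1248, 2017.

\bibitem[CGSXZ07]{CGSXZ07} S. Chandrasekaran, M. Gu, X. Sun, J. Xia, J. Zhu, A Superfast Algorithm for Toeplitz Systems of Linear Equations, {\em SIAM J. Matrix Anal. Appl.}, {\bf 29}, 1247--1266, 2007.

\bibitem[D82]{D82} J. Doyle, Analysis of Feedback Systems with Structured Uncertainties, {\em IEE Proceedings D}, {\bf 129}, 242--250, 1982.

\bibitem[DGR23]{DGR23} J. Demmel, L. Grigori, A. Rusciano, An Improved Analysis and Unified Perspective on Deterministic and Randomized Low-Rank Matrix Approximation, {\em SIAM J. Matrix Anal. Appl.}, {\bf 44}, 2023.

\bibitem[DS01]{DS01} K. R. Davidson, S. J. Szarek, Local Operator Theory, Random Matrices and Banach Spaces, in {\em Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366, North Holland, 2001.

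\bibitem[HJ91]{HJ91} R. A. Horn, C. R. Johnson, {\em Topics in Matrix Analysis}, Cambridge University Press, 1991.

\bibitem[K17]{K17} D. M. Kane, A Structure Theorem for Poorly Anticoncentrated Polynomials of Gaussians and Applications to the Study of Polynomial Threshold Functions, {\em Annals of Probability}, {\bf 45}, 2017.

\bibitem[N64]{N64} D. J. Newman, Rational Approximation to $|x|$, {\em Michigan Math. J.}, {\bf 11}, 11--14, 1964.

\bibitem[P95]{P95} D. S. Parker, Random Butterfly Transformations with Applications in Computational Linear Algebra, Tech. Report CSD-950023, UCLA, 1995.

\bibitem[P01]{P01} V. Y. Pan, {\em Structured Matrices and Polynomials: Unified Superfast Algorithms}, Birkh\"auser/Springer, 2001.

\bibitem[PQ12]{PQ12} V. Y. Pan, G. Qian, More on the Power of Randomized Matrix Multiplication, arXiv:1212.4560, 2012.

\bibitem[PQY15]{PQY15} V. Y. Pan, G. Qian, X. Yan, Random Multipliers Numerically Stabilize Gaussian and Block Gaussian Elimination: Proofs and an Extension to Low-rank Approximation, {\em Linear Algebra Appl.}, {\bf 481}, 202--234, 2015; arXiv:1406.5802.

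\bibitem[PT23]{PT23} J. Peca-Medlin, T. Trogdon, Growth Factors of Random Butterfly Matrices and the Stability of Avoiding Pivoting, {\em SIAM J. Matrix Anal. Appl.}, {\bf 44}, 2023.

\bibitem[PZ17]{PZ17} V. Y. Pan, L. Zhao, Numerically Safe Gaussian Elimination with No Pivoting, {\em Linear Algebra Appl.}, {\bf 527}, 349--383, 2017; arXiv:1501.05385.

\bibitem[R97]{R97} S. M. Rump, Theorems of Perron--Frobenius Type for Matrices without Sign Restrictions, {\em Linear Algebra Appl.}, {\bf 266}, 1--42, 1997.

\bibitem[RT92]{RT92} L. Reichel, L. N. Trefethen, Eigenvalues and Pseudo-eigenvalues of Toeplitz Matrices, {\em Linear Algebra Appl.}, {\bf 162--164}, 153--185, 1992.

\bibitem[S78]{S78} D. Slepian, Prolate Spheroidal Wave Functions, Fourier Analysis, and Uncertainty V: The Discrete Case, {\em Bell System Tech. J.}, {\bf 57}, 1371--1430, 1978.

\bibitem[S05]{S05} B. Simon, {\em Orthogonal Polynomials on the Unit Circle, Part 1}, American Mathematical Society, 2005.

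\bibitem[SST06]{SST06} A. Sankar, D. Spielman, S.-H. Teng, Smoothed Analysis of the Condition Numbers and Growth Factors of Matrices, {\em SIAM J. Matrix Anal. Appl.}, {\bf 28}, 446--476, 2006.

\bibitem[T23]{T23} K. Tikhomirov, On Pseudospectrum of Inhomogeneous Non-Hermitian Random Matrices, arXiv:2307.08211, 2023.

\bibitem[U26]{U26} J. Urschel, On the Growth Factor of Random Matrices, arXiv:2610.06785, 2026.

\end{thebibliography}
\end{document}
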